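# MIXING REGRESSION MODELS WITHIN OCCAM'S WINDOW: HOW NARROW CAN THE WINDOW BE?

Claude

*Autonomous unpublished manuscript*

*Abstract:* Occam's window is a compromise between selecting and mixing. Candidates whose likelihood is below $e^{-\Delta/2}$ times the largest are discarded, and the rest are averaged. We study its cost for $K$ fixed candidates in fixed-design Gaussian regression with known variance, allowing arbitrary convex weights on the retained candidates. The cost is the worst-case excess risk over the best candidate, in units of $\sigma^2/n$. Without a window it is of order $\log K$.

We show that the cost is bounded in $n$ if and only if $\Delta\ge 8$, a likelihood ratio of $e^4\approx 54.6$. With a smaller ratio, such as the customary 20, no weighting improves on the worst-case rate of selection. For fixed $\Delta>8$ the cost grows polynomially in $K$, with exponent between $2/(\Delta+1)$ and $16/(\Delta-8)$. A cost of order $\log K$ requires a width of at least that order, and $32\log(K+1)$ suffices. The upper bounds are attained by averaging the two most distant candidates in the window.

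*Key words and phrases:* Aggregation, lower bound, model averaging, model selection, Occam's window.

## 1. Introduction

Given several regression estimators, one may select one of them or mix them. Yang (2003) compared the two approaches. He proved a risk bound with remainder of order $(\log K)/n$ for the mixing method ARM, and showed in a two-point problem that mixing beats every selection rule. He also noted that a mixture of all the candidates is hard to interpret.

A standard remedy is Occam's window (Madigan and Raftery (1994), Raftery (1995)), which discards models that are much less probable than the best one, usually by a factor of 20. In the simulations of Yang (2003, Table 5), the window raised the risk of Bayesian model averaging by 16% to 27%. This leaves open whether the loss comes from discarding models or from the way the survivors are weighted.

The difference between selecting and mixing is clearest in bounds where the risk of the best candidate has coefficient one. For fixed candidates and Gaussian errors, exponential weights give such a bound with remainder $4\sigma^2(\log K)/n$ (Leung and Barron (2006), Dalalyan and Tsybakov (2008)), and this order is optimal (Tsybakov (2003)). Selection can guarantee only the order $\sqrt{(\log K)/n}$ for bounded candidates (see Rigollet and Tsybakov (2012)). For exponential weights under random design, see Lecué and Mendelson (2013) and Høgsgaard, Rebeschini and Wegel (2026).

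The closest earlier work concerns optimal procedures that first screen the candidates, in random design. Lecué and Mendelson (2009) retain near-minimizers of the empirical risk and then search their convex hull. Audibert (2007) and Gaïffas and Lecué (2011) showed that two nonzero weights suffice. Mendelson (2019) and Kanade, Rebeschini and Vaškevičius (2024) use midpoints of screened candidates, an idea that we borrow. In these screens the tolerance for a candidate depends on its distance from its competitor, and on the log-likelihood scale it can grow with $n$. To our knowledge, it was not known whether any fixed likelihood ratio permits a $1/n$ remainder.

We determine exactly which ratios do, and we bound the resulting dependence on $K$ from both sides. The lower bounds hold for all convex weights, so they limit how far the parsimony of any mixing method can be improved by discarding poorly fitting candidates.

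Section 2 sets up the problem. Section 3 gives an algorithm and its risk bounds, and Section 4 gives the lower bounds. Section 5 concludes, and the proofs are in Section 6.

## 2. Problem Setup

We observe $Y_i=f(\mathbf x_i)+\varepsilon_i$, $1\le i\le n$, at distinct fixed design points. The errors are independent $N(0,\sigma^2)$, with $\sigma$ known. The candidates $f_1,\ldots,f_K$, $K\ge2$, are fixed functions, not necessarily distinct. They may, as in ARM, have been fitted on a separate sample. No assumption is made on $f$.

Let $\mathrm{RSS}_j=\sum_i(Y_i-f_j(\mathbf x_i))^2$. The *window of width* $\Delta>0$ is
$$\mathcal W=\{j:\ \mathrm{RSS}_j\le \min_k \mathrm{RSS}_k+\Delta\sigma^2\}.$$
The likelihood ratio 20 corresponds to $\Delta=2\log 20\approx5.99$. A *window estimator* is a convex combination $\sum_{j\in\mathcal W}w_jf_j$, whose weights may depend on the data in any way. Least squares selection, denoted $\hat f_{\rm sel}$, is a window estimator for every $\Delta$.

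With $\|g\|_n^2=n^{-1}\sum_i g(\mathbf x_i)^2$, define the regret
$$\mathrm{Reg}(\hat f)=\frac n{\sigma^2}\Big(E\|\hat f-f\|_n^2-\min_j\|f_j-f\|_n^2\Big).$$
The cost of the window is
$$\mathcal R(K,\Delta)=\sup_{n,\,f_1,\ldots,f_K}\ \inf_{\hat f}\ \sup_f\ \mathrm{Reg}(\hat f),$$
where the infimum is over window estimators. It is nonincreasing in $\Delta$. Throughout, $C$ denotes a universal constant whose value may change.

## 3. Mixing Within a Window

### 3.1. An algorithm

Candidates in a narrow window fit the data about equally well. The algorithm ignores the remaining differences in fit and mixes the two that disagree most.

**Algorithm 1**

- *Step* 1. Compute the window $\mathcal W$.
- *Step* 2. Find $a,b\in\mathcal W$ maximizing $\|f_a-f_b\|_n$, allowing $a=b$.
- *Step* 3. Return $\hat f_\Delta=(f_a+f_b)/2$.

### 3.2. Risk bounds

**Theorem 1.** *In the setting of Section 2, the following hold for all $n$, all candidates and all $f$.*

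(i) *If $\Delta=8$, then $\mathrm{Reg}(\hat f_\Delta)\le CK^3(\log K)^3$.*

(ii) *If $m\ge1$ is an integer and $\Delta>8m$, then*
$$\mathrm{Reg}(\hat f_\Delta)\le\Delta+\frac{Cm^4}{1-8m/\Delta}\,K^{2/m}(\log K)^3.$$

(iii) *If $\Delta=32\log(K+1)$, then $\mathrm{Reg}(\hat f_\Delta)\le256\log(K+1)$.*

Let $V=n\sigma^{-2}E\|f_a-f_b\|_n^2$ be the expected squared diameter of the window. Taking the midpoint gains $V/4$. The main step toward (i) and (ii) is that selection can have a large regret only when $V$ is large.

**Proposition 1.** *For every $\Delta>0$ and every integer $m\ge1$,*
$$\mathrm{Reg}(\hat f_{\rm sel})\le\frac{2mV}{\Delta}+m\min\Big\{\sqrt{VS},\ \frac{K\Delta S}4\Big\},\qquad S=Cm^2K^{2/m}(\log K)^3 .$$

**Remarks.**

1. The number 8 comes from matching $2V/\Delta$ with $V/4$.
2. Proposition 1 asserts the existence of distant near-maximizers of a Gaussian process. In this it resembles the multiple-peak theorems of Chatterjee (2014) and Ding, Eldan and Zhai (2015). Here the near-maximizers must lie within a fixed amount of the maximum, however large the variance of the process.

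## 4. Limits on Narrowing the Window

The bounds in Theorems 2 and 3 hold even if the weights are chosen with knowledge of $f$.

### 4.1. Below width 8, mixing has the rate of selection

**Theorem 2.** *Let $\Delta<8$. There are $c_\Delta,C_\Delta>0$ such that, whenever $n\ge C_\Delta\log K$, there exist $f,f_1,\ldots,f_K$, all bounded in absolute value by $\sigma$, for which every window estimator satisfies*
$$E\|\hat f-f\|_n^2\ge\min_j\|f_j-f\|_n^2+c_\Delta\,\sigma^2\sqrt{\frac{\log K}{n}}.$$

For candidates bounded by $\sigma$, the Gaussian maximal inequality bounds the excess risk of $\hat f_{\rm sel}$ by $2\sigma^2\sqrt{2(\log K)/n}$. The order in Theorem 2 is therefore exact.

### 4.2. Every fixed width costs a power of $K$

**Theorem 3.** *Let $\Delta\ge8$ and let $d>\Delta$ be an integer. If $K^{1/d}\ge240\,d^2/(d-\Delta)^2$, then*
$$\mathcal R(K,\Delta)\ge\frac{(d-\Delta)^3}{3456\,d^2}\,K^{2/d}.$$

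The three theorems combine as follows.

**Corollary 1.** *In the setting of Section 2:*

(a) *For each $K\ge2$, $\mathcal R(K,\Delta)<\infty$ if and only if $\Delta\ge8$.*

(b) *For fixed $\Delta>8$,*
$$\frac2{\lfloor\Delta\rfloor+1}\le\liminf_{K\to\infty}\frac{\log\mathcal R(K,\Delta)}{\log K}\le\limsup_{K\to\infty}\frac{\log\mathcal R(K,\Delta)}{\log K}\le\frac2{\lceil\Delta/8\rceil-1}.$$

(c) *$\mathcal R(K,\Delta_K)=O((\log K)^B)$ for some $B$ if and only if $\liminf\Delta_K\log\log K/\log K>0$.*

(d) *$\mathcal R(K,\Delta_K)=O(\log K)$ requires $\liminf\Delta_K/\log K>0$, and it holds if $\Delta_K\ge32\log(K+1)$.*

### 4.3. The window as it is used in practice

The survivors are usually weighted by their likelihoods. Such weights do not share the guarantees of Algorithm 1 at a fixed width, even after tempering.

**Proposition 2.** *Fix $T>0$, and take $w_j\propto\exp\{-\mathrm{RSS}_j/(T\sigma^2)\}$ on $\mathcal W$. If $K\ge e^{\Delta/4}+1$, the supremum of the regret over $n$, the candidates and $f$ is infinite.*

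The lower bounds also apply when the models and the variance are estimated from the same data.

**Proposition 3.** *Replace the candidates by the least squares fits of $K$ linear models with one regressor each, and take the smallest of their risks as the benchmark. Use the AIC or BIC window $\{j:n\log(\mathrm{RSS}_j/\min_k\mathrm{RSS}_k)\le\Delta\}$. The resulting analogue of $\mathcal R(K,\Delta)$ is infinite for $\Delta<8$, and it obeys the bound of Theorem 3 under the conditions of that theorem.*

## 5. Concluding Remarks

In the worst case, the damage done by Occam's window cannot be repaired by reweighting. A $1/n$ remainder requires keeping candidates that are up to $e^4$ times less likely than the best. The optimal dependence on $K$ requires a ratio that grows like a power of $K$. On the other hand, the final estimator never needs more than two candidates.

The exact exponent in Corollary 1(b) remains open, and our bounds on it differ by a factor of about 8 for large $\Delta$. The upper bounds concern expected loss at the design points, with fixed candidates and known variance, and their constants are large. We have not extended them to random design or to models fitted on the same data.

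## 6. Proofs

### 6.1. Notation

Take $\sigma=1$ and identify functions with vectors in $\mathbb R^n$. Then $Y=\theta+Z$ with $Z$ standard normal, the candidates are $\mu_1,\ldots,\mu_K$, and the regret is the excess risk in squared Euclidean norm. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. For a matrix, $\|\cdot\|$ is the operator norm.

For the upper bounds we may delete repeated candidates. If only one remains there is nothing to prove, and otherwise $K$ is used only as an upper bound on their number. Let $\mu_1$ be closest to $\theta$. Put
$$D_{ij}=\|\mu_i-\mu_j\|,\qquad e_{ij}=\frac{\mu_i-\mu_j}{D_{ij}},\qquad M(z)=\max_{i\ne j}\langle z,e_{ij}\rangle .$$
A union bound gives $P(M(Z)>x)\le K^2e^{-x^2/2}$. Hence $EM(Z)^2\le4\log K+2\le7\log K$.

Let $\ell_j(y)=\langle y,\mu_j\rangle-\|\mu_j\|^2/2$ and $F=\max_j\ell_j$, and let $J(y)$ be the first maximizing index. The window at $y$ is $\{j:F(y)-\ell_j(y)\le\Delta/2\}$. Let $\mathcal D(y)$ be the diameter of its set of candidates, so that $V=E\mathcal D(Y)^2$. Define
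$$\mathrm{df}=E\langle Z,\mu_{J(Y)}\rangle,\qquad G=E(F-\ell_1)(Y)\ge0 .$$
The identity
$$\|\mu_j-\theta\|^2-\|\mu_i-\theta\|^2=\mathrm{RSS}_j-\mathrm{RSS}_i+2\langle Z,\mu_j-\mu_i\rangle\tag{1}$$
gives
$$\mathrm{Reg}(\hat f_{\rm sel})=2(\mathrm{df}-G).\tag{2}$$

For $0<s\le1$ and a standard normal vector $\xi$, let $F_s(z)=EF(\theta+z+\sqrt s\,\xi)$. This function is smooth and convex. Its gradient and Hessian are
$$h(z)=\sum_jp_j(z)\mu_j,\qquad A_s(z)=s^{-1/2}E\big[\mu_{J(\theta+z+\sqrt s\xi)}\,\xi^{\top}\big],$$
where $p_j(z)=P(J(\theta+z+\sqrt s\,\xi)=j)>0$. In particular, $\mathrm{tr}\,A_1(0)=\mathrm{df}$.

### 6.2. Two lemmas

The first lemma bounds the largest eigenvalue of $A_s$ in terms of the window. The second shows that, for small $s$, the trace is on average not much more than $m$ times that eigenvalue.

**Lemma 1.** *With $V_s(z)=E\mathcal D(\theta+z+\sqrt s\,\xi)^2$,*
$$\|A_s(z)\|\le\frac{V_s(z)}\Delta+\min\Big\{\frac12\sqrt{\frac{V_s(z)}s},\ \frac{K\Delta}{8s}\Big\}.$$

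**Proof.** Fix a unit vector $u$ and condition on the component $\xi^\perp$ of $\xi$ orthogonal to $u$. Put $y=\theta+z+\sqrt s\,\xi^\perp$. The convex function $g(t)=F(y+tu)$ has kinks $t_1<\cdots<t_N$, with $N<K$, and slopes $b_0<\cdots<b_N$. If $\phi_s$ is the $N(0,s)$ density, then $u^\top A_s(z)u$ is the expectation over $\xi^\perp$ of
$$H=\sum_{k=1}^N(b_k-b_{k-1})\phi_s(t_k).$$

For $t<t_k$, the linear piece with slope $b_k$, extended to $t$, lies below $g(t)$ by $\gamma_k(t)=\int_t^{t_k}(b_k-g')$. A candidate defining this piece is thus in the window throughout the interval $I_k=\{t<t_k:\gamma_k(t)\le\Delta/2\}$. Integrating the derivative of $(1-2\gamma_k/\Delta)\phi_s$ over $I_k$ gives
$$\phi_s(t_k)\le\int_{I_k}\Big\{\frac2\Delta(b_k-g')\phi_s+|\phi_s'|\Big\}.$$

Let $r_+(t)$ be the largest value of $b_k-g'(t)$ over those $k$ with $t\in I_k$, or zero if there are none. For these $k$, the intervals $(b_{k-1},b_k]$ are disjoint subsets of $(g'(t),g'(t)+r_+(t)]$. Therefore
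$$H\le\int\Big\{\frac2\Delta r_+^2\phi_s+r_+|\phi_s'|\Big\},\qquad \int r_+\le\sum_k\int_{I_k}(b_k-g')\le\frac{K\Delta}2 .$$

The same argument to the right of the kinks gives these inequalities for a function $r_-$. Both $g'+r_+$ and $g'-r_-$ are of the form $\langle\mu_j,u\rangle$ with $j$ in the window, so $r_++r_-\le\mathcal D(y+tu)$. Averaging the two bounds,
$$H\le\frac1\Delta\int\mathcal D(y+tu)^2\phi_s(t)\,dt+\frac12\int(r_++r_-)|\phi_s'| .$$
Now take expectations. Bound the last term either by Cauchy–Schwarz and $\int(\phi_s')^2/\phi_s=1/s$, or by $|\phi_s'|\le1/(4s)$. ∎

The proof of the next lemma moves points by an injective map that expands volume, in the spirit of Nazarov's (2003) bound on Gaussian perimeters.

**Lemma 2.** *Let $m\ge1$ be an integer, $x\ge1$ and $0<s\le1/(8x^2\log K)$. Let $Z_s\sim N(0,(1-s)I)$ and $A=A_s(Z_s)$. With $C_0=64e^{15}$,*
$$E\big[(\mathrm{tr}\,A-m\|A\|)_+\,1\{M(Z_s)\le x\}\big]\le C_0Kx^2(72mx\sqrt s)^m\,G .$$

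**Proof.** Let $\Psi(z)=F_s(z)-\ell_1(\theta+z)$. This function is nonnegative and convex, its gradient is $h-\mu_1$, and $E\Psi(Z_s)=G$. Put
$$\rho_i(z)=\sum_jp_j(z)D_{ij},\qquad r(z)=\min_i\rho_i(z)>0 .$$

*Step 1: a bound on $r$.* We use the Maurey–Pisier argument (Pisier (1986)). Let $g$ be the gradient of a smooth convex function, with $g$ and $\nabla g$ bounded, and let $\xi'$ be an independent copy of $\xi$. Differentiating $g(\xi\cos\alpha+\xi'\sin\alpha)$ over $0\le\alpha\le\pi/2$ gives
$$E\|g(\xi)-g(\xi')\|\le\frac\pi2E\|\nabla g(\xi)\xi'\|\le\frac\pi2E\,\mathrm{tr}\,\nabla g(\xi)=\frac\pi2E\langle\xi,g(\xi)\rangle .$$
By mollification, the inequality between the outer terms holds for $g(\xi)=\nabla F(\theta+z+\sqrt s\,\xi)$. Hence
$$r\le\sum_{i,j}p_ip_jD_{ij}\le2\sqrt s\,\mathrm{tr}\,A_s.\tag{3}$$

*Step 2: a displacement that makes $\Psi$ large.* We assign to each $z$ a pair $(c,j)$ with $j\ne1$ and $c\in\{1,j\}$, breaking ties by smallest index. Given the pair, put $\lambda=\rho_c(z)$, and for $t\in[\lambda,2\lambda]$ put
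$$v=\frac1x\Big(\frac{h(z)-\mu_c}t+2e_{j1}\Big).\tag{4}$$
Since $\|h-\mu_c\|\le t$, we have $\|v\|\le3/x$ and $\langle e_{j1},v\rangle\ge1/x$. We claim that the pair can be chosen so that, for all these $t$,
$$\lambda\le9r\qquad\text{and}\qquad\Psi(z+v)\ge\frac t{16x}.\tag{5}$$

Let $i$ attain the minimum defining $r$. If $D_{i1}\ge8r$, take $c=j=i$. Then $\lambda=r$ and $D_{i1}\ge4t$. By convexity,
$$\Psi(z+v)\ge\langle h-\mu_1,v\rangle\ge(D_{i1}-3t)/x\ge t/x .$$

Otherwise take $c=1$, so that $\lambda\le r+D_{i1}\le9r$. Note that $p_j=\min(1,Kp_j)\max(p_j,1/K)$ and $\sum_j\max(p_j,1/K)\le2$. We can therefore choose $j\neq 1$ with
$$D_{j1}\min(1,Kp_j)\ge\lambda/2.$$
Put $\alpha=(\ell_j-\ell_1)(\theta+z)/(D_{j1}\sqrt s)$ and $\beta=1/(2x\sqrt s)$. Then $p_j\le\Phi(\alpha)$ and $e^{\beta^2/2}\ge K$. As $F-\ell_1\ge(\ell_j-\ell_1)_+$,
$$\Psi(z+v)\ge D_{j1}E\big[\sqrt s\,(\alpha+\langle\xi,e_{j1}\rangle)+1/x\big]_+\ge\frac{D_{j1}}{2x}\Phi(\alpha+\beta).$$
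If $\alpha+\beta\ge0$, then $\Phi(\alpha+\beta)\ge1/2$. If not, comparing densities gives $\Phi(\alpha+\beta)\ge e^{\beta^2/2}\Phi(\alpha)\ge Kp_j$. In both cases $\Psi(z+v)\ge\lambda/(8x)$, which proves (5).

*Step 3: change of variables.* Fix $(c,j)$ and $t>0$. The map $z\mapsto z+v$ defined on $\mathbb R^n$ by (4) is the gradient of a strictly convex function. It is injective, with Jacobian $\det(I+A_s(z)/(xt))$.

Let $\Omega$ be the set of $z$ that are assigned the pair $(c,j)$ and satisfy $\lambda\le t\le2\lambda$ and $M(z)\le x$. On $\Omega$ we have $\langle z,h-\mu_c\rangle\le x\rho_c\le xt$, so $\langle z,v\rangle\le3$. Since $\|v\|\le3$ and $s\le1/2$, the density of $Z_s$ at $z+v$ is at least $e^{-15}$ times its density at $z$. By (5),
$$E\Big[\det\Big(I+\frac A{xt}\Big)1\{Z_s\in\Omega\}\Big]\le e^{15}P\Big(\Psi(Z_s)\ge\frac t{16x}\Big).$$
Integrate over $t>0$ and sum over the at most $2K$ pairs. This gives
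$$E\Big[\lambda\det\Big(I+\frac A{2x\lambda}\Big)1\{M(Z_s)\le x\}\Big]\le32e^{15}KxG.\tag{6}$$

*Step 4: the determinant.* Let $a_1\ge a_2\ge\cdots$ be the eigenvalues of $A/\mathrm{tr}\,A$, and let $q$ be their elementary symmetric function of degree $m+1$. The probability that $m+1$ independent draws from the distribution $(a_k)$ are distinct is $(m+1)!\,q$. If $ma_1<1$, it follows that
$$(m+1)!\,q\ge\prod_{k=1}^m(1-ka_1)\ge(1-ma_1)\frac{(m-1)!}{m^{m-1}} .$$
Thus $q\ge(2m)^{-m}(1-ma_1)_+$ in all cases.

By (3) and (5), $\omega=\mathrm{tr}\,A/(2x\lambda)$ is at least $1/(36x\sqrt s)$. Consequently
$$\lambda\det\Big(I+\frac A{2x\lambda}\Big)\ge\lambda\omega^{m+1}q=\frac{\mathrm{tr}\,A}{2x}\,\omega^mq\ge\frac{(\mathrm{tr}\,A-m\|A\|)_+}{2x(72mx\sqrt s)^m}.$$
Substituting in (6) finishes the proof. ∎

### 6.3. Upper bounds

**Proof of Proposition 1.** Realize $Z=B_1$ for a standard Brownian motion $B$, and put $Z_s=B_{1-s}$. For $l\ge0$ define
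$$x_l=2^l\sqrt{8\log K},\qquad \sqrt{s_l}=\frac{(2^{l+1}C_0Kx_l^2)^{-1/m}}{72mx_l},\qquad A^{(l)}=A_{s_l}(Z_{s_l}).$$
The $s_l$ decrease. They satisfy the condition of Lemma 2 with $x=x_l$, because $K^{2/m}\ge2(\log K)/m$. By the semigroup property of Gaussian smoothing, $\mathrm{tr}\,A^{(l)}$ is a nonnegative martingale with mean $\mathrm{df}$.

Let $\tau$ be the first $l$ with $M(Z_{s_l})\le x_l$. We have
$$P(\tau>l)\le K^2e^{-x_l^2/2}\le4^{-4^l},\qquad 1/s_l\le Cm^2K^{2/m}4^lx_l^6.$$
Hence $E(1/s_\tau)\le S$, for a suitable constant in the definition of $S$.

For fixed candidates, $\mathrm{tr}\,A^{(l)}$ is bounded by a constant times $s_l^{-1/2}$, so $E[\mathrm{tr}\,A^{(l)}1\{\tau>l\}]\to0$. Optional stopping and Lemma 2 now give
$$\mathrm{df}=E\,\mathrm{tr}\,A^{(\tau)}\le mE\|A^{(\tau)}\|+\sum_{l\ge0}2^{-l-1}G .$$
By (2), $\mathrm{Reg}(\hat f_{\rm sel})\le2mE\|A^{(\tau)}\|$.

The Markov property gives $EV_{s_\tau}(Z_{s_\tau})=V$. Lemma 1 and Cauchy–Schwarz therefore yield
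$$E\|A^{(\tau)}\|\le V/\Delta+\min\{\sqrt{VS}/2,\ K\Delta S/8\},$$
as required. ∎

**Proof of Theorem 1.** The loss of the midpoint is the average of the losses of $\mu_a$ and $\mu_b$, minus $\mathcal D(Y)^2/4$. Comparing both with $\mu_J$ through (1), where $J=J(Y)$, gives
$$\mathrm{Reg}(\hat f_\Delta)\le\mathrm{Reg}(\hat f_{\rm sel})+\Delta+2Q-\frac V4,\qquad Q=E\max_{i,j\in\mathcal W}\langle Z,\mu_i-\mu_j\rangle .\tag{7}$$
We have two bounds on $Q$. First, $Q\le E[M(Z)\mathcal D(Y)]\le\sqrt{7V\log K}$. Second, the event $i,j\in\mathcal W$ confines $\langle Z,e_{ij}\rangle$ to a fixed interval of length $\Delta/D_{ij}$. Since $|u|\phi(u)\le1/4$, summing over pairs gives $Q\le K^2\Delta/4$.

For (i), use the second bound on $Q$ and the second bound of Proposition 1, with $m=1$. The terms in $V$ cancel, leaving $8+2KS+4K^2$.

For (ii), the first bounds give
$$\mathrm{Reg}(\hat f_\Delta)\le\Delta+\sqrt V\big(m\sqrt S+2\sqrt{7\log K}\big)-\frac V4\Big(1-\frac{8m}\Delta\Big)\le\Delta+\frac{(m\sqrt S+2\sqrt{7\log K})^2}{1-8m/\Delta}.$$

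For (iii), we adapt the divergence calculation of Leung and Barron (2006). Define
$$w_j(y)=\big(e^{(\ell_j(y)-\nu(y))/16}-1/K\big)_+,$$
where $\nu(y)$ is the unique number making the weights sum to one. It is monotone and translation equivariant in $(\ell_j)$, so $\nu$ and the $w_j$ are Lipschitz. If $w_j>0$, then $w_J\le1$ implies $F-\ell_j<16\log(K+1)$, so $j\in\mathcal W$.

Almost everywhere, $\nabla w_j=v_j(\mu_j-\nabla\nu)$, where $v_j=(w_j+1/K)1\{w_j>0\}/16$ and $\sum_jv_j\le1/8$. As $\sum_j\nabla w_j=0$, the vector $\nabla\nu$ is the $v$-weighted mean of the $\mu_j$. A variance is at most half the squared diameter of the support, so
$$\mathrm{div}\sum_jw_j\mu_j=\sum_jv_j\|\mu_j-\nabla\nu\|^2\le\mathcal D^2/16 .$$
Gaussian integration by parts gives $\mathrm{df}\le V/16+Q$. By (2) and (7),
$$\mathrm{Reg}(\hat f_\Delta)\le\Delta+4\sqrt{7V\log K}-V/8\le\Delta+224\log K .\qquad∎$$

### 6.4. Lower bounds

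The examples are built in a subspace of $\mathbb R^n$. Noise orthogonal to it does not affect the window. Lists shorter than $K$ are filled out by repetition.

**Proof of Theorem 2.** Let $k=\lfloor\log_2K\rfloor$. We use the hypercube familiar from lower bounds for selection: the candidates are $\{-a,a\}^k$, and $\theta=(x,\ldots,x)$ with $0<x\le a$. Put $\epsilon=\Delta/(4a)$.

If $|Y_i|>\epsilon$, every member of the window has $i$th coordinate $a\,\mathrm{sign}(Y_i)$. The excess loss in this coordinate is thus $0$ if $Y_i>\epsilon$ and $4ax$ if $Y_i<-\epsilon$. Otherwise it is at least $-a^2$. For $\epsilon\le x$, the regret is therefore at least
$$ka\Big\{4x\Phi(-x-\epsilon)-\frac\Delta2\phi(x-\epsilon)\Big\}.$$
Since $\Delta<8$ and $x\Phi(-x)/\phi(x)\to1$ as $x\to\infty$, we can fix $x$ so that the expression in braces exceeds a positive constant for all large $a$.

Take as coordinate vectors the normalized indicators of $k$ disjoint blocks of $\lfloor n/k\rfloor$ design points, and let $a=\sqrt{\lfloor n/k\rfloor}$. All the functions are then bounded by one, and the regret is at least $c_\Delta\sqrt{n\log K}$. ∎

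**Proof of Theorem 3.** Put
$$g=d-\Delta,\qquad\delta=6K^{-1/d},\qquad t=\sqrt{6d^2/g},\qquad\rho=\frac g{4t\delta^2}.$$
By assumption, $d\ge9$ and $\delta\le g^2/(40d^2)$.

Let $\{u_j\}$ be a maximal $\delta$-separated subset of the unit sphere of $\mathbb R^{d+1}$ containing the first coordinate vector $e$. Comparing volumes in a shell of thickness $\delta$ shows that it has at most $2(d+1)(3/\delta)^d\le(6/\delta)^d=K$ points. Take $\mu_j=\rho u_j$ and $\theta=te$, and write $U=Y/\|Y\|$.

We have $\|Y-\mu_j\|^2=(\|Y\|-\rho)^2+\rho\|Y\|\,\|u_j-U\|^2$, and some $u_j$ lies within $\delta$ of $U$. Every member of the window therefore satisfies
$$\|u_j-U\|^2\le\delta^2+\frac\Delta{\rho\|Y\|}.$$
The function $1/\|y\|$ is superharmonic, so $E\|Y\|^{-1}\le1/t$. Thus, for any convex weights on the window,
$$E\sum_jw_j\|u_j-U\|^2\le\beta^2:=\delta^2+\frac\Delta{\rho t}\le\frac{4d\delta^2}g .\tag{8}$$

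Let $\alpha^2=E\|U-e\|^2$. Dropping the first coordinate, then using size-biasing and Jensen's inequality,
$$\alpha^2\ge E\frac{\chi_d^2}{Y_1^2+\chi^2_d}=d\,E\frac1{Y_1^2+\chi^2_{d+2}}\ge\frac d{t^2+d+3},$$
where the chi-square variables are independent of $Y_1$. Hence $t^2\alpha^2\ge d-g/4$. Also $2\sqrt d\,t\beta\le10d^2\delta/g\le g/4$. It follows that
$$t^2(\alpha-\beta)_+^2\ge\big(\sqrt{d-g/4}-t\beta\big)_+^2\ge d-g/2.$$

With $\bar u=\sum_jw_ju_j$, the excess loss of $\rho\bar u$ over the best candidate $\rho e$ equals
$$\rho t\sum_jw_j\|u_j-e\|^2-\rho^2\sum_jw_j\|u_j-\bar u\|^2 .$$
By (8) and Minkowski's inequality, its expectation is at least
$$\rho t(\alpha-\beta)_+^2-\rho^2\beta^2\ge\frac\rho t\Big(d-\frac g2-\frac g4-\Delta\Big)=\frac{\rho g}{4t}=\frac{g^3K^{2/d}}{3456\,d^2}.\qquad∎$$

**Proof of Corollary 1.** Part (a) follows from Theorems 1(i) and 2 and monotonicity in $\Delta$. For (b), take $d=\lfloor\Delta\rfloor+1$ and $m=\lceil\Delta/8\rceil-1$.

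For necessity in (c) and (d), we may assume $\Delta_K\ge8$ by (a). Take $d=\lceil2\Delta_K\rceil$. By Theorem 3, either $K^{1/d}<960$ or $\mathcal R(K,\Delta_K)\ge dK^{2/d}/27648$. This forces $(\log K)/d=O(\log\log K)$ in (c), and $(\log K)/d=O(1)$ in (d).

For sufficiency in (c), apply Theorem 1(ii) at a width $16m\le\Delta_K$, with $m$ of order $\log K/\log\log K$. Sufficiency in (d) is Theorem 1(iii). ∎

**Proof of Proposition 2.** In one dimension, place one candidate at $a$ and $K-1$ at $-a$, and let $\theta=x>0$. With $u=4aY$, the total weight $w(u)$ on $-a$ is one for $u<-\Delta$, zero for $u>\Delta$, and $(K-1)/(K-1+e^{u/T})$ in between. The excess loss is $4axw-4a^2w(1-w)$. As $a\to\infty$,
$$a^{-1}\mathrm{Reg}\to4x\Phi(-x)-\phi(x)L,\qquad L=\int_{-\Delta}^{\Delta}w(1-w)\,du .$$
On $(-\Delta,\Delta)$ we have $w(1-w)=-Tw'$, so $L<T$. If $T\ge4$, then
$$L\le\frac{2T\sinh(\Delta/T)}{K-1}\le\frac{8\sinh(\Delta/4)}{K-1}<4 .$$
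Thus $L<4$ for every $T$, and the limit is positive for large $x$. ∎

**Proof of Proposition 3.** Fix an example $(\theta,\mu_1,\ldots,\mu_K)$ in $\mathbb R^N$ from the proof of Theorem 2 or 3. In $\mathbb R^n$, take the regressors $(1,\mu_j/n,0,\ldots,0)$ and the mean $(n,\theta,0,\ldots,0)$. Model $j$ has Euclidean risk at most $1+\|\mu_j-\theta\|^2$.

Write the first $N+1$ observations as $(n+Z_0,Y)$, and let $n\to\infty$. The fitted coefficient is $n+Z_0+O(1/n)$, so the error of fit $j$ in these coordinates converges to $(Z_0,\mu_j-\theta)$. It is zero in the others. By the law of large numbers, almost surely
$$n\log(\mathrm{RSS}_j/\mathrm{RSS}_i)\to\|Y-\mu_j\|^2-\|Y-\mu_i\|^2 .$$
The new window is therefore eventually contained in the window $\mathcal W$ of the original example.

By Fatou's lemma, the lower limit of the regret of any sequence of window estimators is at least
$$E\,\mathrm{dist}^2\big(\theta,\mathrm{conv}\{\mu_j:j\in\mathcal W\}\big)-\min_j\|\mu_j-\theta\|^2 .$$
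The proofs of Theorems 2 and 3 bound this quantity from below, since they allow the weights to depend on $\theta$. ∎
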